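# A Direct Proof of the Regret Bound for Multi-Agent Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ghai, Madhushani, Leonard and Hazan that independent online learners can control a shared dynamical system with low regret against the best joint policy. The original proof splits the regret into four sums and bounds one of them by a separate reduction for multi-agent online convex optimization with memory. We prove the same bound, for the same algorithm and arbitrary learners, by comparing with an arbitrary policy one round at a time. The proof takes a few lines and uses no auxiliary theorem or optimal comparator. It also accommodates unlimited memory, which removes burn-in and truncation from the application to linear systems.

## 1 Introduction

Many systems are driven by several actuators that see one another's actions but not one another's policies. If each actuator learns on its own, can the group do as well as the best jointly designed policy? Ghai et al. (2022) showed that it can, even under adversarial disturbances, provided that each agent linearizes its loss before learning from it. This paper gives a direct proof of their result.

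### 1.1 Our result and techniques

Theorem 4.4 of Ghai et al. (2022) concerns a controller $\mathcal C$ built from $k$ learners $\mathcal A_1,\dots,\mathcal A_k$. It bounds the average regret by

$$
\mathcal R_T(\mathcal C)\le \sum_{i=1}^k\mathcal R_T(\mathcal A_i)+\frac{T_bCR_{\rm nat}^2}{T}+2\varepsilon .
$$

Here $T_b$ is a burn-in time, $CR_{\rm nat}^2$ bounds the cost of the uncontrolled system, and $\varepsilon$ is the error of policy evaluation.

The original proof, which is the only one we know, has two layers. The first defines a multiplayer learning game with memory, gives an algorithm for it, and bounds that algorithm's regret against a minimizer of the surrogate losses. The second chooses a minimizer of the true costs and splits the control regret into four sums. It then identifies one sum with a run of the first layer.

We work with one inequality instead. After burn-in, the controller's excess cost over *any* fixed policy in a *single* round is at most $2\varepsilon$ plus the learners' excess linear losses in that round. Adding over rounds gives the theorem. This removes the intermediate game, its algorithm and regret theorem, both minimizers, and the four-term decomposition. The one analytic step that remains is the tangent inequality for convex functions. That step is standard and also drives the original proof. Our contribution is the shorter route.

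We interpret the hypotheses as the original proof does: the evaluation oracle has a gradient at the point played, and it is accurate on the comparator's own trajectory. Section 3.1 states both conventions, and Appendix A shows that neither can simply be dropped.

### 1.2 Paper structure

Section 2 fixes the model. Section 3 presents the algorithm, proves the theorem, and applies it to linear systems. Section 4 concludes. The appendix discusses the hypotheses and sharpness, and the main proof does not depend on it.

### 1.3 Related work

**Online convex optimization.** Linearization of losses appears in Zinkevich (2003). Additivity of linear regret over a Cartesian product is also well known (Streeter & McMahan, 2010; Farina et al., 2019, Section 4.1). These facts give the first layer of the original proof, but do not address control trajectories.

**Learning with memory.** Anava et al. (2015) handle memory by making the iterates move slowly, and Kumar et al. (2023) allow unbounded memory. Abdullah et al. (2026) linearize at the played window in order to reduce memory to delayed feedback.

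**Nonstochastic control.** Decompositions into truncation errors and surrogate regret are customary in this area (Agarwal et al., 2019; Simchowitz et al., 2020). Lin et al. (2023) differentiate along the realized trajectory, and we use their update in Section 3.3.

**Multi-agent control.** Later work treats networks of separate systems (Chang & Shahrampour, 2023), and individual regret and equilibrium tracking for strategic agents (Barakat et al., 2025). Those guarantees differ from the black-box reduction considered here.

## 2 Problem Setting

### 2.1 Notation

Superscripts index agents, and $-i$ stands for all agents other than $i$. We write $a_{s:t}=(a_s,\dots,a_t)$. Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

### 2.2 The control problem

From a given state $x_0$, the system evolves by

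$$
x_{t+1}=f_t(x_t,u_t)+w_t,\qquad y_t^i=o_i(x_t)+e_t^i .
$$

The maps $f_t,o_i$ are known, $w_t,e_t^i$ are disturbances, and $u_t=(u_t^1,\dots,u_t^k)$ is the joint control. Agent $i$ chooses $u_t^i$ from its own observations and the past joint controls. In each round $t=1,\dots,T$, the agents then see $u_t$ and a cost function $c_t$, and they pay $c_t(x_t,u_t)$.

The policies of agent $i$ are indexed by a bounded convex set $\Theta_i$. For $\theta\in\Theta=\Theta_1\times\dots\times\Theta_k$, let $(x_t^\theta,u_t^\theta)$ be the trajectory obtained by always following $\theta$. A controller $\mathcal C$ with trajectory $(x_t,u_t)$ has **multi-agent regret**

$$
\mathcal R_T(\mathcal C)=\sup_{\theta\in\Theta}\frac1T\sum_{t=1}^T\Delta_t(\theta),
\qquad
\Delta_t(\theta)=c_t(x_t,u_t)-c_t(x_t^\theta,u_t^\theta).
$$

### 2.3 Assumptions

The following assumptions are those of Ghai et al. (2022). Let $x_t^{\rm nat}$ denote the state reached when all controls are zero.

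**Assumption 2.1 (Bounded uncontrolled states).** The disturbances are fixed in advance, and $\|x_t^{\rm nat}\|\le R_{\rm nat}$ for every $t$.

**Assumption 2.2 (Costs).** Each $c_t$ is convex, and $0\le c_t(x,u)\le CD^2$ whenever $\|x\|,\|u\|\le D$.

**Assumption 2.3 (Decoupling).** The control prescribed by a policy in $\Theta_i$ is determined by the disturbances so far, whatever controls were played earlier.

## 3 The Meta-Algorithm and a Direct Analysis

### 3.1 Oracles and assumptions

Fix a memory length $h\ge0$ and a burn-in time $0\le T_b\le T$. Let $\theta_t\in\Theta$ be the parameter used at time $t$. Write $z_t=\theta_{\max(t-h,0):t}$ for the window of recent parameters, and $z_t^i$ for agent $i$'s part of it. For fixed $\theta$, write $\bar\theta=(\theta,\dots,\theta)$ for the constant window of the same length.

A *joint policy evaluation oracle* $\ell_t$ estimates the cost in round $t$ to within $\varepsilon$ from the window alone, whatever was played before the window. We require this accuracy only for the actual run and for runs of fixed policies:

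$$
|\ell_t(z_t)-c_t(x_t,u_t)|\le\varepsilon,
\qquad
|\ell_t(\bar\theta)-c_t(x_t^\theta,u_t^\theta)|\le\varepsilon
\quad(\theta\in\Theta).
\tag{1}
$$

These are the two properties that the original proof takes from the definition of an oracle (see Appendix A.2).

**Assumption 3.1 (Convexity).** For each $t>T_b$, there is a convex function $\ell_t$ on windows that satisfies (1).

**Assumption 3.2 (Information).** For each $t>T_b$, agent $i$ can compute the *local oracle* $\ell_t^i=\ell_t(\,\cdot\,,z_t^{-i})$ from $c_t$, the joint controls, and its own observations.

As in the original analysis, $\ell_t$ is understood to be differentiable at $z_t$ (see Appendix A.1). The original statement also requires $T_b>h$, which we do not need.

### 3.2 The algorithm and the proof

**Algorithm 1** (Ghai et al., 2022, Algorithm 3). Through time $T_b$, all agents use a policy that plays zero. In each round $t>T_b$, agent $i$ does the following.

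1. Obtain $\theta_t^i\in\Theta_i$ from $\mathcal A_i$ and play the control it prescribes.
2. Observe $u_t$ and $c_t$, and form $\ell_t^i$.
3. Give $\mathcal A_i$ the linear loss $\langle g_t^i,\cdot\rangle$, where $g_t^i=\nabla\ell_t^i(z_t^i)$.

The learners are arbitrary and may differ between agents. By definition, $\mathcal A_i$ has average regret at most $\mathcal R_T(\mathcal A_i)$ on these losses with memory if

$$
\sum_{t=T_b+1}^T\langle g_t^i,\,z_t^i-\bar\theta^i\rangle\le T\,\mathcal R_T(\mathcal A_i)
\qquad\text{for all }\theta^i\in\Theta_i .
\tag{2}
$$

**Theorem 3.3** (Ghai et al., 2022, Theorem 4.4). *Under the assumptions above, the controller $\mathcal C$ of Algorithm 1 satisfies*

$$
\mathcal R_T(\mathcal C)\le\sum_{i=1}^k\mathcal R_T(\mathcal A_i)+\frac{T_bCR_{\rm nat}^2}{T}+2\varepsilon .
$$

*Proof.* Fix any $\theta\in\Theta$. For $t\le T_b$, all controls so far are zero and costs are nonnegative, so $\Delta_t(\theta)\le c_t(x_t^{\rm nat},0)\le CR_{\rm nat}^2$. For $t>T_b$,

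$$
\Delta_t(\theta)-2\varepsilon\;\le\;\ell_t(z_t)-\ell_t(\bar\theta)\;\le\;\sum_{i=1}^k\langle g_t^i,\,z_t^i-\bar\theta^i\rangle .
\tag{3}
$$

The first inequality follows from (1). The second says that the convex function $\ell_t$ lies above its tangent plane at $z_t$, since $g_t^i$ is its partial gradient in agent $i$'s coordinates. Adding over all rounds and using (2) gives

$$
\sum_{t=1}^T\Delta_t(\theta)\le T\sum_{i=1}^k\mathcal R_T(\mathcal A_i)+T_bCR_{\rm nat}^2+2\varepsilon(T-T_b).
\tag{4}
$$

Divide by $T$ and take the supremum over $\theta$. ∎

**Remark 3.4.** Decoupling and convexity of $c_t$ serve only to construct oracles. Inequality (4) is slightly stronger than the stated bound, and it can hold with equality (Appendix A.3).

### 3.3 Application to linear dynamical systems

For linear systems, Ghai et al. (2022) use a truncated oracle and refer to Agarwal et al. (2019) for its analysis. Theorem 3.3 covers that choice. It also permits $h=T$ and $T_b=0$, in which case there is no truncation to analyze.

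Consider the fully observed system

$$
x_{t+1}=Ax_t+\sum_iB_iu_t^i+w_t,\qquad x_0=0,
$$

with $\|w_t\|\le W$ and $\|A^r\|\le\kappa\rho^r$ for some $\rho\in(0,1)$. Agent $i$ uses the disturbance-action policy $u_t^i=\theta_t^iv_t$, where $v_t=w_{t-m:t-1}$ and $w_s=0$ for $s<0$. Each $\Theta_i$ is a compact convex set of matrices that contains $0$ and has Frobenius diameter at most $D_\Theta$.

All reachable pairs $(x_t,u_t)$ lie in a bounded set independent of $T$. Suppose that the costs satisfy Assumption 2.2 and are differentiable, with $\|\nabla c_t\|\le L$ on this set. Put

$$
G=LW\sqrt m\,\max\{1,\ \kappa\max_i\|B_i\|/\rho\}.
$$

**Corollary 3.5.** *With the exact oracle and gradient descent learners described below, Algorithm 1 satisfies*

$$
\mathcal R_T(\mathcal C)\le kD_\Theta G\sqrt{\frac{2}{(1-\rho)^3\,T}} .
$$

*Proof.* We have

$$
x_t=x_t^{\rm nat}+\sum_{s<t}\sum_iA^{t-1-s}B_i\theta_s^iv_s ,
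$$

so $(x_t,u_t)$ is affine in $\theta_{0:t}$. The true cost $\ell_t(\theta_{0:t})=c_t(x_t,u_t)$ is therefore a convex oracle with $\varepsilon=0$. Agent $i$ can compute $\ell_t^i$, because states and controls reveal the disturbances and the other agents enter only through their observed controls.

Fix an agent and drop its index from $\theta$ and $g$. The blocks of its gradient are

$$
g_{t,t}=(\nabla_{u^i}c_t)\,v_t^\top,\qquad
g_{t,s}=(A^{t-1-s}B_i)^\top(\nabla_xc_t)\,v_s^\top\quad(s<t),
$$

so $\|g_{t,s}\|_F\le G\rho^{t-s}$. Their sum $d_t=\sum_{s\le t}g_{t,s}$ has norm at most $\Gamma=G/(1-\rho)$.

Start at $\theta_0=\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t-\eta d_t$ onto $\Theta_i$. Projection is nonexpansive. Hence $\|\theta_s-\theta_t\|_F\le\eta\Gamma(t-s)$ for $s\le t$, and every $\theta\in\Theta_i$ satisfies

$$
2\eta\langle d_t,\theta_t-\theta\rangle\le\|\theta_t-\theta\|_F^2-\|\theta_{t+1}-\theta\|_F^2+\eta^2\Gamma^2 .
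$$

Telescoping, and using $\sum_{r\ge0}r\rho^r=\rho/(1-\rho)^2$, we bound the left side of (2):

$$
\begin{aligned}
\sum_{t=1}^T\sum_{s\le t}\langle g_{t,s},\theta_s-\theta\rangle
&=\sum_{t=1}^T\langle d_t,\theta_t-\theta\rangle+\sum_{t=1}^T\sum_{s\le t}\langle g_{t,s},\theta_s-\theta_t\rangle\\
&\le\frac{D_\Theta^2}{2\eta}+\eta\Gamma^2T\Big(\frac12+\frac{\rho}{1-\rho}\Big)
\le\frac{D_\Theta^2}{2\eta}+\frac{\eta\Gamma^2T}{1-\rho}.
\end{aligned}
$$

Choose $\eta=(D_\Theta/\Gamma)\sqrt{(1-\rho)/(2T)}$ and apply Theorem 3.3 with $T_b=0$ and $\varepsilon=0$. ∎

Each agent here runs the update of Lin et al. (2023) with an unlimited buffer. The estimate combines the argument of Zinkevich (2003) with the slow-movement idea of Anava et al. (2015).

## 4 Discussion and Conclusions

**Conclusions.** The multi-agent control bound follows by adding inequality (3) over time and paying for burn-in. No separate theory of multiplayer learning is needed, and the length of the memory plays no role in the reduction.

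**Future directions.** Independently chosen subgradients need not satisfy (3). It would be useful to know how little coordination suffices for general nonsmooth oracles.

## A Supplementary Technical Material

All examples below have a fully observed scalar state, $x_0=1$, and no disturbances. Policies are constants $u_t^i=\theta^i\in[0,1]$, and every learner always outputs $0$. The cost is $a_tx^2$, with $a_t=1$ unless stated otherwise. In each example, Assumptions 2.1–2.3 hold with $C=R_{\rm nat}=1$. We take $1\le h<T_b<T-1$.

### A.1 The meaning of the gradient

The original proof uses $\nabla\ell_t(z_t)$, although the algorithm computes only local gradients. If $\ell_t$ is convex on an open convex set containing all windows, existence of the local gradients is enough. This is classical (compare Rockafellar, 1970, Theorem 25.2), and the inequality we need can be checked directly.

Let $d=z_t-\bar\theta$, and let $d^{(i)}$ agree with $d$ on agent $i$'s coordinates and vanish elsewhere. For small $\lambda>0$,

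$$
(k+\lambda)z_t=\lambda\bar\theta+\sum_{i=1}^k\big(z_t+\lambda d^{(i)}\big).
$$

Jensen's inequality gives

$$
\ell_t(z_t)-\ell_t(\bar\theta)\le\sum_{i=1}^k\frac{\ell_t^i(z_t^i+\lambda d^i)-\ell_t^i(z_t^i)}{\lambda}.
$$

Letting $\lambda\downarrow0$ yields the second inequality in (3).

Arbitrary local *sub*gradients do not suffice. Take $k=2$ and $x_{t+1}=1-\min(u_t^1,u_t^2)$. The exact oracle $(1-\min(\theta_{t-1}^1,\theta_{t-1}^2))^2$ is convex on the windows. Along the actual run both local oracles are constant on their domains, so each agent may report the subgradient $0$ and have zero regret. Comparison with $\theta=(1,1)$ nevertheless gives $\mathcal R_T(\mathcal C)=1>T_b/T$.

### A.2 The meaning of oracle accuracy

Section 4.1 of Ghai et al. (2022) describes an oracle whose accuracy does not depend on the history before the window. Their proof uses it in that sense, through the two bounds in (1). Their Definition A.2, read in isolation, asks only for accuracy on rollouts that branch from the controller's realized history. Under that reading alone, the statement would be false.

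Take $k=1$, $f_1(x,u)=1-u$, and $f_t(x,u)=x$ for $t\ne1$. After burn-in, every window starts at time $2$ or later, when the state is already frozen at $1$. Thus $\ell_t\equiv1$ is exact on all branching rollouts, and the learner has zero regret. However, the policy $\theta=1$ pays nothing from round $2$ on, so

$$
\mathcal R_T(\mathcal C)=\frac{T-1}{T}>\frac{T_b}{T}.
$$

Accuracy on the comparator's own trajectory must therefore be read as part of the hypothesis.

### A.3 Sharpness

Let $r,\varepsilon\ge0$ satisfy $r+2\varepsilon\le1$. Put $a_t=r+2\varepsilon$ for $t>T_b$, and let

$$
x_{t+1}=\sqrt{|s(u_t)|},\qquad s(u)=1-\frac1k\sum_iu^i .
$$

In any run, the cost in round $t$ is $a_ts(\theta_{t-1})$, with $s(\theta_{t-1})\in[0,1]$. After burn-in, the affine oracle $\ell_t=\varepsilon+r\,s(\theta_{t-1})$ has error $\varepsilon|2s(\theta_{t-1})-1|\le\varepsilon$. Its local oracles can be computed from the observed controls.

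Each learner has average regret exactly $r(T-T_b)/(kT)$. The controller pays $T_b+(r+2\varepsilon)(T-T_b)$ in total, while $\theta=(1,\dots,1)$ pays nothing. Hence (4) holds with equality.
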